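\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wV}{\widetilde V}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\rn}{\wh{\rho}_{n}}
\newcommand{\dn}{\wh{D}_{n}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\Ui}{U^{\rm in}}
\newcommand{\Uo}{U^{\rm out}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\superexp}{\underset{v_n}{\overset{\rm superexp}{\longrightarrow}}}
\newcommand{\supereq}{\underset{v_n}{\overset{\rm superexp}{\sim}}}
\numberwithin{equation}{section}

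\begin{document}

\title[The Durbin-Watson statistic beyond the Chen-Ledoux condition]{Moderate deviations for the Durbin-Watson statistic beyond the Chen-Ledoux condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the moderate deviations of the Durbin-Watson statistic, jointly with the two least squares estimators, in a stable first-order autoregression with autoregressive errors, at scales where the Chen-Ledoux condition fails. For a noise with Weibull type tails of index less than $2$, we prove a deviation principle at every scale, large deviations included. The rate function is Gaussian below a critical scale, solves a variational problem above it, and is the infimal convolution of the two at the critical scale. For a noise with Pareto type tails of index greater than $4$, we give an equivalent of the deviation probability over the whole moderate range. It is a Gaussian term plus a term due to the last innovations of the sample.
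\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the deviations of the Durbin-Watson statistic in a stable autoregression driven by a heavy-tailed noise. Our starting point is the work of Bitseki Penda, Djellout and Pro\"ia \cite{BDP}, who obtained moderate deviation principles with Gaussian rate functions under a condition tying the scale of the deviation to the tail of the noise. We remove this restriction on the scale, first for Weibull type tails and then for Pareto type tails. The model is given, for $n\geq1$, by
\begin{equation}\label{AR}
X_n=\theta X_{n-1}+\veps_n,\qquad \veps_n=\rho\veps_{n-1}+V_n,
\end{equation}
where $|\theta|<1$, $|\rho|<1$, and the $V_n$ are independent, identically distributed, centered, and independent of $(X_0,\veps_0)$. The statistics below are scale invariant, so we take $\dE[V_1^2]=1$. They are
\begin{equation*}
\tn=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad
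\rn=\frac{\sum_{k=1}^n\wh\veps_k\wh\veps_{k-1}}{\sum_{k=1}^n\wh\veps_{k-1}^{\,2}},\qquad
\dn=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=0}^n\wh\veps_k^{\,2}},
\end{equation*}
with $\wh\veps_0=X_0$ and $\wh\veps_k=X_k-\tn X_{k-1}$. A ratio with a zero denominator is set to $0$. Unless otherwise stated, $b_n\to\infty$ and $b_n=o(\sqrt n)$.

The statistic $\dn$ goes back to Durbin and Watson \cite{DW}, and its limit theory in \eqref{AR} is due to Bercu and Pro\"ia \cite{BP}. Moderate deviations for autoregressions were studied by Worms \cite{Worms} and by Miao and Shen \cite{MS}. The results of \cite{BDP} concern deviations of order $b_n/\sqrt n$. They require a Gaussian noise, or the Chen-Ledoux condition
\begin{equation}\label{CL}
\lim_{n\to\infty}\frac1{b_n^2}\log n\dP\big(|V_1|^a>b_n\sqrt n\big)=-\infty
\end{equation}
with $a=4$. Jiang, Yang and Yu \cite{JYY} extended them to roots approaching the unit circle, for a sub-Gaussian noise; see also Pro\"ia \cite{Proia}. All these rate functions are Gaussian. Condition \eqref{CL} is restrictive: for a Laplace noise and $a=4$, it only allows $b_n=o(n^{1/14})$.

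For sums, the picture beyond the Gaussian zone is classical \cite{ANagaev}, \cite{SNagaev}. We refer to Brosset, Klein, Lagnoux and Petit \cite{BKLP} for the transition under Weibull type tails, to Gantert, Prochno and Tuchel \cite{GPT} for random vectors, and to Peligrad, Sang, Zhong and Wu \cite{PSZW} for linear processes with Pareto type tails. We borrow from this literature the separation of small and large values, which also leads to variational rate functions for random matrices, see Bordenave and Caputo \cite{BC}. Our statistics behave differently from sums. As is known for sample autocorrelations \cite{DR}, the squares $V_k^2$ cancel at first order, so one large innovation inside the sample does not create a deviation. This takes either several large innovations close together, or one at the end of the sample, where the cancellation fails. The boundary terms, negligible in \cite{BDP}, therefore enter our limits.

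We first recall the central limit theorem and fix some notation. Section 2 treats Weibull type tails and Section 3 treats Pareto type tails. Section 4 contains the proofs. Put
\begin{equation*}
s=\theta+\rho,\qquad p=\theta\rho,\qquad t=\frac{s}{1+p},\qquad \ell=\frac1{(1-p^2)(1-t^2)},
\end{equation*}
\begin{equation*}
\Lambda=\ell\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad
A=(1-p)\begin{pmatrix}1-t^2&0\\p+t^2&-s\\-2(p+t^2)&2s\end{pmatrix},\qquad \Sigma=A\Lambda A'.
\end{equation*}
Let $T_n=(\tn,\rn,\dn)'$ and $T^*=(\theta^*,\rho^*,D^*)'=(t,\,pt,\,2-2pt)'$.

\begin{lem}
Almost surely, $T_n\to T^*$. If $\dE[V_1^4]<\infty$, then $\sqrt n(T_n-T^*)$ converges in law to $\mathcal N(0,\Sigma)$. The last diagonal entry of $\Sigma$ is
\begin{equation*}
\sigma_D^2=\frac{4(1-p)}{1+p}\big(s^2+p^2(1-t^2)\big),
\end{equation*}
which is positive unless $\theta=\rho=0$.
\end{lem}
\begin{proof}
See \cite{BP}.
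\end{proof}

The associated Gaussian rate function, whose marginals are those of \cite{BDP}, is
\begin{equation*}
G(x)=\inf\big\{\tfrac12z'\Lambda^{-1}z:\ z\in\dR^2,\ Az=x\big\},\qquad x\in\dR^3.
\end{equation*}
The end of the sample will act through the quadratic map $q=(q_\theta,q_\rho,q_D)'$, where
\begin{equation}\label{q}
\begin{split}
q_\theta(\xi,\eta)&=p(1-p)(1-t^2)\,\xi\eta,\\
q_\rho(\xi,\eta)&=p(1-p)(1-t^2)\,\eta(p\xi-s\eta),\\
q_D(\xi,\eta)&=-2q_\rho(\xi,\eta)-(1-2\rho^*)(1-p^2)(\xi-t\eta)^2.
\end{split}
\end{equation}

\noindent{\bf Remarks and Notations.} \textit{We set $\psi_j=\sum_{i=0}^j\theta^i\rho^{j-i}$ for $j\ge0$ and $\psi_j=0$ for $j<0$. The Yule-Walker equations give $\sum\psi_j^2=\ell$ and $\sum\psi_j\psi_{j-1}=\ell t$. We write $r_n=(b_n\sqrt n)^{1/2}$, $\bP$ for the standard normal tail, and LDP for large deviation principle. Given a speed $v_n\to\infty$, the notation $Y_n\supereq Z_n$ means that $v_n^{-1}\log\dP(\|Y_n-Z_n\|>\delta)\to-\infty$ for every $\delta>0$. We write $Y_n\superexp z$ when $Z_n=z$ is constant.}

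\section{On moderate deviations under the Weibull type condition}

We use two hypotheses. The speed $v_n$ is specified in each statement.

\begin{enumerate}
\item[\bf (W.1)] The function $H(z)=-\log\dP(|V_1|\ge z)$ is finite and regularly varying at infinity with index $\alpha\in(0,2)$, and
\begin{equation*}
\lim_{z\to\infty}\frac{-\log\dP(\pm V_1\ge z)}{H(z)}=c_\pm\in[1,\infty].
\end{equation*}
\item[\bf (W.2)] $(X_0^2+\veps_0^2)/r_n^2\superexp0$.
\end{enumerate}

Hypothesis (W.1) covers the Laplace law and the centered exponential, gamma and Weibull laws, the last with shape less than $2$.

Let $\cU$ be the set of finitely supported real sequences $u=(u_j)_{j\ge0}$. One should think of $r_nu_j$ as a large innovation at time $n-j$. With $\infty\cdot0=0$, the cost of $u$ is
\begin{equation*}
\cE(u)=c_+\sum_{u_j>0}|u_j|^\alpha+c_-\sum_{u_j<0}|u_j|^\alpha.
\end{equation*}
Its effect is described by
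\begin{equation*}
\xi_i(u)=\sum_j\psi_{j-i}u_j,\quad M(u)=\sum_{i<j}\psi_{j-i-1}u_iu_j,\quad N(u)=\sum_{i<j}\psi_{j-i-2}u_iu_j,
\end{equation*}
\begin{equation}\label{Q}
\cQ(u)=(\cQ_\theta(u),\cQ_\rho(u),\cQ_D(u))'=A\begin{pmatrix}M(u)\\N(u)\end{pmatrix}+q\big(\xi_0(u),\xi_1(u)\big).
\end{equation}
For a map $f:\cU\to\dR^d$, we define
\begin{equation*}
\cJ_f(x)=\lim_{\delta\downarrow0}\ \inf\big\{\cE(u):\ u\in\cU,\ \|f(u)-x\|<\delta\big\}.
\end{equation*}

\begin{thm}\label{T1}
Assume {\rm(W.1)} and that $H(r_n)/b_n^2\to\kappa\in[0,\infty]$. Let $v_n=b_n^2$ if $\kappa>0$ and $v_n=H(r_n)$ if $\kappa=0$, and assume {\rm(W.2)}. Then $\big(\frac{\sqrt n}{b_n}(T_n-T^*)\big)$ obeys an LDP on $\dR^3$ with speed $v_n$ and good rate function
\begin{equation*}
I(x)=\begin{cases}
G(x)&\text{if }\kappa=\infty,\\
\min_{y\in\dR^3}\big\{G(x-y)+\kappa\cJ_\cQ(y)\big\}&\text{if }0<\kappa<\infty,\\
\cJ_\cQ(x)&\text{if }\kappa=0.
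\end{cases}
\end{equation*}
\end{thm}

For the Durbin-Watson statistic alone, the variational problem reduces to the two constants
\begin{equation*}
K_\pm=\sup\{\pm\cQ_D(u):\ \cE(u)\le1\}\in[0,\infty).
\end{equation*}
Put $\cJ_D(0)=0$ and $\cJ_D(x)=(|x|/K_\pm)^{\alpha/2}$ for $\pm x>0$, with $1/0=\infty$.

\begin{thm}\label{T2}
Under the assumptions of Theorem \ref{T1}, and if $(\theta,\rho)\ne(0,0)$, the sequence $\big(\frac{\sqrt n}{b_n}(\dn-D^*)\big)$ obeys an LDP on $\dR$ with speed $v_n$. Its good rate function is $x^2/(2\sigma_D^2)$ if $\kappa=\infty$, it is $\cJ_D$ if $\kappa=0$, and otherwise it is
\begin{equation*}
I_D(x)=\min_{y\in\dR}\Big\{\frac{(x-y)^2}{2\sigma_D^2}+\kappa\cJ_D(y)\Big\}.
\end{equation*}
In this last case, $I_D(x)=x^2/(2\sigma_D^2)$ if and only if $-x_-\le x\le x_+$, where
\begin{equation*}
x_\pm=\frac{4-\alpha}{4-2\alpha}\Big((2-\alpha)\kappa\sigma_D^2K_\pm^{-\alpha/2}\Big)^{2/(4-\alpha)}.
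\end{equation*}
Both $K_+$ and $K_-$ are positive when $c_+$ and $c_-$ are finite.
\end{thm}

The constants can be computed under the null hypothesis of the Durbin-Watson test, for small enough $\alpha$.

\begin{cor}\label{C1}
Let $\rho=0$. If $\alpha\le1$, then $K_-=1$. If $\alpha\le2/3$ and $c_+=c_-=1$, then
\begin{equation*}
K_+=2^{1-2/\alpha}\max\big(\theta^2,|\theta|(1-\theta^2)\big).
\end{equation*}
\end{cor}

\begin{rem}
When $H(z)$ is of order $z^\alpha$, the critical scale is $b_n=n^{\alpha/(8-2\alpha)}$, while \cite{BDP} requires $b_n=o(n^{\alpha/(16-2\alpha)})$. For a Laplace noise, the critical scale is $n^{1/6}$. Above it, if $\rho=0\neq\theta$ and $x>0$,
\begin{equation*}
\log\dP\big(\dn\le2-xb_n/\sqrt n\big)\sim-\big(2xb_n\sqrt n\big)^{1/2}.
\end{equation*}
\end{rem}

\begin{rem}
In \cite{BDP}, the result on $\dn$ comes from an exponential equivalence between $\dn-D^*$ and $-2(\rn-\rho^*)$ at the scale $b_n/\sqrt n$. This equivalence fails when $\kappa<\infty$ and $\rho^*\ne1/2$. Indeed, $\cJ_\cQ$ is finite at $q(1,0)=(0,0,-(1-2\rho^*)(1-p^2))'$.
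\end{rem}

We turn to the scale $b_n=\sqrt n$, where the statistics can no longer be linearized. For $u\in\cU$, write $\xi_i=\xi_i(u)$ and
\begin{gather*}
\vartheta=\frac{\ell t+\sum_{i\ge0}\xi_i\xi_{i+1}}{\ell+\sum_{i\ge1}\xi_i^2},\qquad e_i=\xi_i-\vartheta\xi_{i+1},\\
\varphi_0=\ell(1-2t\vartheta+\vartheta^2),\qquad \varphi_1=\ell\big(t-(1+st-p)\vartheta+t\vartheta^2\big),\\
\Psi(u)=\left(\vartheta,\ \frac{\varphi_1+\sum_{i\ge0}e_ie_{i+1}}{\varphi_0+\sum_{i\ge1}e_i^2},\ \frac{2(\varphi_0-\varphi_1)+\sum_{i\ge0}(e_i-e_{i+1})^2}{\varphi_0+\sum_{i\ge0}e_i^2}\right)'.
\end{gather*}

\begin{thm}\label{T3}
Assume {\rm(W.1)}, and {\rm(W.2)} with $r_n=\sqrt n$ and $v_n=H(\sqrt n)$. Then $(T_n)$ obeys an LDP on $\dR^3$ with speed $H(\sqrt n)$ and good rate function $\cJ_\Psi$.
\end{thm}

In the Gaussian zone, our proof needs no regular variation. We record this as a complement.

\begin{thm}\label{T4}
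Assume {\rm(W.2)} with $v_n=b_n^2$. Assume either that $\dE[\exp(cV_1^2)]<\infty$ for some $c>0$, or that $b_n$ is nondecreasing, $b_n/\sqrt n$ is nonincreasing and \eqref{CL} holds with $a=2$. Then $\big(\frac{\sqrt n}{b_n}(T_n-T^*)\big)$ obeys an LDP with speed $b_n^2$ and good rate function $G$.
\end{thm}

\begin{rem}
Up to the monotonicity of $b_n/\sqrt n$, which is not listed in \cite{BDP}, Theorem \ref{T4} contains the theorems of that paper, with $a=2$ in place of $a=4$.
\end{rem}

\begin{proof}
See Sections 4.1 to 4.3.
\end{proof}

\section{On moderate deviations under the Pareto type condition}

We now consider polynomial tails, under the following hypotheses.
\begin{enumerate}
\item[\bf (P.1)] The function $\dP(|V_1|>z)$ is regularly varying with index $-\beta$, where $\beta>4$.
\item[\bf (P.2)] $X_0$ and $\veps_0$ have a finite moment of some order greater than $\beta$.
\end{enumerate}
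Here \eqref{CL} with $a=4$ forces $\beta\ge8$ and $b_n^2=o(\log n)$. The next result covers every $b_n=o(\sqrt n)$, and it estimates the probability itself instead of its logarithm. Let $g(y)=\dP(V_1^2>y)$.

\begin{thm}\label{T5}
Assume {\rm(P.1)} and {\rm(P.2)}. Let $\ba\in\dR^3$ be such that $\sigma_\ba^2=\ba'\Sigma\ba>0$, and put
\begin{equation*}
d_j=\ba'q(\psi_j,\psi_{j-1}),\qquad C_\ba=\sum_{j\ge0}\max(d_j,0)^{\beta/2}.
\end{equation*}
Then, uniformly in $1\le x\le b_n$,
\begin{equation*}
\dP\big(\sqrt n\,\ba'(T_n-T^*)>x\big)=(1+o(1))\,\bP(x/\sigma_\ba)+(C_\ba+o(1))\,g(x\sqrt n).
\end{equation*}
\end{thm}

\begin{cor}\label{C2}
Assume {\rm(P.1)}, {\rm(P.2)} and $(\theta,\rho)\ne(0,0)$. Then $C_D=\sum_{j\ge0}|q_D(\psi_j,\psi_{j-1})|^{\beta/2}$ is positive and, uniformly in $1\le x\le b_n$,
\begin{equation*}
\dP\big(\sqrt n\,|\dn-D^*|>x\big)\sim2\,\bP(x/\sigma_D)+C_D\,\dP\big(V_1^2>x\sqrt n\big).
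\end{equation*}
If moreover $\rho=0$, then in the same range
\begin{equation*}
\dP\big(\dn<2-x/\sqrt n\big)\sim\bP\Big(\frac{x}{2|\theta|}\Big)+\dP\big(V_1^2>x\sqrt n\big).
\end{equation*}
\end{cor}

\begin{rem}
In contrast with Nagaev's formula for sums \cite{SNagaev}, the second term carries no factor $n$. At $x=c\,\sigma_D\sqrt{\log n}$, the two-sided normal approximation has a vanishing relative error if $c^2<\beta/2$, and it fails if $c^2>\beta/2$.
\end{rem}

\begin{rem}
We do not treat $\beta\le4$, nor lognormal type tails outside the range of Theorem \ref{T4}. Hypothesis {\rm(P.2)}, and {\rm(W.2)} when $\kappa<\infty$, exclude initial values with tails as heavy as those of the noise.
\end{rem}

\begin{proof}
See Section 4.4.
\end{proof}

\section{Proof of the main results}

We begin with the notation and the algebra shared by all the proofs. The letters $c,C$ denote positive constants which may change from line to line. Fix $\gamma$ with $\max(|\theta|,|\rho|)<\gamma<1$, so that $|\psi_j|\le C\gamma^j$. Let $L(u)=\|u\|_2^2=\sum u_j^2$. Since $(\psi_j)$ is summable, $\cQ$ is Lipschitz on the $\|\cdot\|_2$-bounded subsets of $\cU$. For a vector $y=(y_0,\dots,y_n)$ indexed by time, with $y_0=0$ if it is not specified, we write $f[y]=f(y_n,y_{n-1},\dots,y_0,0,\dots)$.

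Set $X_{-1}=X_{-2}=0$ and $\wV_k=X_k-sX_{k-1}+pX_{k-2}$. Then $\wV_0=X_0$, $\wV_1=V_1+\rho(\veps_0-X_0)$, and $\wV_k=V_k$ for $k\ge2$. Thus $X_n=\xi_0[\wV]$ and $X_{n-1}=\xi_1[\wV]$. With sums over $0\le k\le n$, let
\begin{gather*}
L_n=\sum\wV_k^2,\qquad M_n=\sum X_{k-1}\wV_k,\qquad N_n=\sum X_{k-2}\wV_k,\\
S_n=\sum X_k^2,\qquad P_n=\sum X_kX_{k-1},\qquad Q_n=\sum X_kX_{k-2}.
\end{gather*}
The first three are $L[\wV]$, $M[\wV]$ and $N[\wV]$. With $\iota=|X_0|+|\veps_0|$, we have for $f\in\{L,M,N\}$ and $i\in\{0,1\}$,
\begin{equation}\label{init}
|f[\wV]-f[V]|\le C\iota\Big(\iota+\sum_{k=1}^n\gamma^k|V_k|\Big),\qquad|\xi_i[\wV]-\xi_i[V]|\le C\gamma^n\iota.
\end{equation}
The next lemma refines the decompositions of \cite{BP} by keeping the boundary terms.

\begin{lem}\label{Llin}
Let $\Xi_n=|M_n|+|N_n|+X_n^2+X_{n-1}^2$. There are constants $c,C$ such that, whenever $\Xi_n<cL_n$,
\begin{equation*}
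\big\|L_n(T_n-T^*)-\cQ[\wV]\big\|\le C\big(X_0^2+\Xi_n^2/L_n\big).
\end{equation*}
\end{lem}
\begin{proof}
Write $\xi=X_n$ and $\eta=X_{n-1}$. The definition of $\wV_k$ gives
\begin{equation}\label{sys}
\begin{split}
M_n&=(1+p)P_n-s(S_n-\xi^2)-p\xi\eta,\\
N_n&=Q_n-s(P_n-\xi\eta)+p(S_n-\xi^2-\eta^2),\\
L_n&=S_n-sP_n+pQ_n-sM_n+pN_n.
\end{split}
\end{equation}
Solving this system, we find a fixed linear map $\mathcal L$ such that
\begin{equation}\label{SPQ}
(S_n,P_n,Q_n)=\ell L_n\,(1,\,t,\,st-p)+\mathcal L(M_n,N_n,\xi^2,\xi\eta,\eta^2).
\end{equation}
Let $J_n=\sum_{k=0}^n\wh\veps_k^{\,2}$, $J_n^-=J_n-\wh\veps_n^{\,2}$ and $I_n=\sum_{k=1}^n\wh\veps_k\wh\veps_{k-1}$. As long as the denominators are positive, $P_n=\tn S_{n-1}$ and
\begin{equation}\label{rat}
\begin{gathered}
J_n=S_n-\tn P_n,\qquad I_n=\tn(\tn P_{n-1}-Q_n),\qquad\wh\veps_n=\xi-\tn\eta,\\
\rn=I_n/J_n^-,\qquad\dn=2(1-\rn)-\big((1-2\rn)\wh\veps_n^{\,2}+X_0^2\big)/J_n.
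\end{gathered}
\end{equation}

By homogeneity we may assume that $L_n=1$ and that $\Xi_n$ is small. We write $\simeq$ for an equality up to $O(\Xi_n^2)$. By \eqref{SPQ}, $S_{n-1}=\ell+O(\Xi_n)$. By \eqref{sys},
\begin{equation*}
R_n:=P_n-tS_{n-1}=\frac{M_n+p\xi\eta}{1+p}.
\end{equation*}
Hence $\tn-t=R_n/S_{n-1}\simeq R_n/\ell=\cQ_\theta[\wV]$. Next, $P_{n-1}=tS_{n-1}+R_n-\xi\eta$, $Q_n=N_n+sP_{n-1}-p(S_{n-1}-\eta^2)$ and $t-s=-pt$. It follows that
\begin{align*}
\tn P_{n-1}-Q_n&\simeq p(1-t^2)S_{n-1}+t(1-p)R_n-N_n+pt\xi\eta-p\eta^2,\\
J_n^-&\simeq(1-t^2)S_{n-1}-2tR_n+2t\xi\eta-t^2\eta^2,\\
I_n-ptJ_n^-&\simeq(p+t^2)R_n-tN_n-pt^2\xi\eta-pt(1-t^2)\eta^2=\frac{\cQ_\rho[\wV]}{1-p^2}.
\end{align*}
Both $J_n$ and $J_n^-$ equal $(1-p^2)^{-1}+O(\Xi_n)$. Therefore $\rn-\rho^*\simeq\cQ_\rho[\wV]$, and the formula for $\dn$ in \eqref{rat} gives the third coordinate.
\end{proof}

Every linear combination of $M[y]$ and $N[y]$, with $y_0=0$, has the form
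\begin{equation}\label{U}
U[y]=\sum_{1\le j<k\le n}w_{k-j}\,y_jy_k,\qquad w_h=a_1\psi_{h-1}+a_2\psi_{h-2},
\end{equation}
and $\sum w_h^2=(a_1,a_2)\Lambda(a_1,a_2)'$. Given an integer $B$, consider the blocks $\{(i-1)B+1,\dots,iB\}$ for $1\le i\le\lfloor n/B\rfloor-1$. They avoid the last $B$ indices. We write $U=\Ui+\Uo$, where $\Ui=\sum_i\zeta_i$ and $\zeta_i$ is the contribution of the pairs lying in the $i$-th block. In $\Uo$, we sort the pairs $(j,j+h)$ by the lag $h$ and the parity of $\lfloor j/h\rfloor$. This yields
\begin{equation}\label{out}
\Uo=\sum_{h\ge1}w_h(F_{h,0}+F_{h,1}),
\end{equation}
where each $F_{h,i}$ is a sum of products $y_jy_{j+h}$ over at most $h\nu$ disjoint pairs, with $\nu=n/B+2B$. The form $U$ itself has such a representation with $\nu=n$.

\subsection{Proof of Theorem \ref{T1}}

The three lemmas below will also serve for Theorem \ref{T3}, so we allow $b_n=\sqrt n$, in which case $\kappa=0$. Put $\lambda_n=v_n/r_n^2$. In all the statements of Section 2,
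\begin{equation}\label{scales}
\lambda_n\to0,\qquad r_n^2=O(n),\qquad n\lambda_n^2/v_n=v_n/b_n^2\to\omega\in\{0,1\}.
\end{equation}
We shall choose levels $\tau_n\in(0,\infty]$ tending to infinity such that, for all $K\ge0$,
\begin{equation}\label{trunc}
n\dP(|V_1|>\tau_n)\to0,\qquad\dE\big[V_1^2e^{K\lambda_nV_1^2}\ind_{\{|V_1|\le\tau_n\}}\big]\to1.
\end{equation}
Let $W_k=V_k\ind_{\{|V_k|>\tau_n\}}$. Let $Y_k=V_k$ if $W_k=0$. Otherwise, let $Y_k$ be an independent draw from the law of $V_1$ given $|V_1|\le\tau_n$. The conditional law of $Y_k$ given $W_k$ does not depend on $W_k$. Hence $Y$ and $W$ are two independent vectors, each with independent and identically distributed coordinates. We set
\begin{equation*}
Z_n=r_n^{-2}\big(M[Y],N[Y]\big)',\qquad u^n=r_n^{-1}(W_n,\dots,W_1,0,\dots)\in\cU.
\end{equation*}

\begin{lem}\label{Lsmall}
Assume \eqref{scales} and \eqref{trunc}. If $\omega=1$, then $(Z_n)$ obeys an LDP with speed $v_n$ and rate function $z'\Lambda^{-1}z/2$. If $\omega=0$, then $Z_n\superexp0$. In both cases,
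\begin{equation}\label{small}
\frac{L[Y]}n\superexp1,\qquad\frac1{r_n}\sum_{k=1}^n(\gamma^k+\gamma^{n-k})|Y_k|\superexp0.
\end{equation}
\end{lem}
\begin{proof}
Let $\mu_n=\dE[Y_1]$. As $V_1$ is centered, the Cauchy-Schwarz inequality gives $\mu_n^2\le2\dP(|V_1|>\tau_n)$ for large $n$, so $n\mu_n^2\to0$. By \eqref{trunc} and the bound $e^x\le1+xe^x$, we have for all $K\ge0$,
\begin{equation}\label{mom}
\dE\big[Y_1^2e^{K\lambda_nY_1^2}\big]\to1,\qquad\dE\big[e^{K\lambda_nY_1^2}\big]\to1.
\end{equation}

Consider $U=U[Y]$ as in \eqref{U}, and fix $B$ and $k\in\dR$. We have $|\zeta_1|\le C\sum_{j\le B}Y_j^2$ and $\zeta_1^2\le C_B\sum_{i<j\le B}Y_i^2Y_j^2$. Independence and \eqref{mom} thus give $\dE[\zeta_1^2(e^{|k\lambda_n\zeta_1|}-1)]\to0$. Moreover, $\dE[\zeta_1]=O(\mu_n^2)$ and $\dE[\zeta_1^2]\to\sum_{h<B}(B-h)w_h^2$. Since $|e^x-1-x-x^2/2|\le x^2(e^{|x|}-1)$ and the blocks are independent,
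\begin{equation}\label{lapin}
\lim_{n\to\infty}\frac1{v_n}\log\dE\big[e^{k\lambda_n\Ui}\big]=\frac{\omega k^2}2\sum_{h<B}\Big(1-\frac hB\Big)w_h^2.
\end{equation}
For $z=\pm2k\|w\|_1\lambda_n$ and large $n$, \eqref{mom} also gives
\begin{equation*}
\dE\big[e^{zY_1Y_2}\big]\le1+|z|\mu_n^2+\frac{z^2}2\Big(\dE\big[Y_1^2e^{|z|Y_1^2/2}\big]\Big)^2\le\exp\big(|z|\mu_n^2+z^2\big).
\end{equation*}
We apply H\"older's inequality to \eqref{out} with the weights $|w_h|/(2\|w\|_1)$. Since $\sum h|w_h|<\infty$, we obtain
\begin{equation}\label{lapout}
\limsup_{n\to\infty}\frac1{v_n}\log\dE\big[e^{k\lambda_n\Uo}\big]\le\frac{Ck^2}B,
\end{equation}
where $C$ depends on neither $k$ nor $B$. Now let $k,k'>1$ be conjugate exponents. H\"older's inequality yields
\begin{align*}
\dE\big[e^{\lambda_nU}\big]&\le\dE\big[e^{k\lambda_n\Ui}\big]^{1/k}\,\dE\big[e^{k'\lambda_n\Uo}\big]^{1/k'},\\
\dE\big[e^{\lambda_n\Ui/k}\big]&\le\dE\big[e^{\lambda_nU}\big]^{1/k}\,\dE\big[e^{-k'\lambda_n\Uo/k}\big]^{1/k'}.
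\end{align*}
We insert \eqref{lapin} and \eqref{lapout}, then let $B\to\infty$ and finally $k\downarrow1$. This shows that $v_n^{-1}\log\dE[e^{\lambda_nU}]\to\frac\omega2\sum w_h^2$. As $\lambda_nU=v_n(a_1,a_2)Z_n$, the claims on $Z_n$ follow from the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}.

Next, take $z=\pm Kv_n/n=O(\lambda_n)$. The bound $|e^x-1-x|\le|x|(e^{|x|}-1)$ and \eqref{mom} give $\log\dE[e^{zY_1^2}]=z+o(|z|)$. Hence $\dP(|L[Y]/n-1|>\delta)\le2e^{-K\delta v_n+o(v_n)}$ for every $K$, which is the first part of \eqref{small}. Finally, let $\Theta$ be the sum appearing in the second part. Its weights have a bounded total, so Jensen's inequality gives $\dE[e^{K\lambda_n\Theta^2}]\le\dE[e^{CK\lambda_nY_1^2}]\to1$. Thus $\dP(\Theta>\delta r_n)\le2e^{-K\delta^2v_n}$ for large $n$, and $K$ is arbitrary.
\end{proof}

Under (W.1), we take $\tau_n=\sqrt{r_n}$. Fix $\alpha'$ with $\max(\alpha,1)<\alpha'<2$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there is $z_0$ such that
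\begin{equation}\label{potter}
\frac{H(z)}{H(r)}\ge\frac12\min\Big\{\Big(\frac zr\Big)^{\alpha/2},\Big(\frac zr\Big)^{\alpha'}\Big\},\qquad z,r\ge z_0.
\end{equation}
Let us check \eqref{trunc}. For large $n$ we have $\tau_n\ge n^{1/8}$, so $H(\tau_n)/\log n\to\infty$, which gives the first part. Since $v_n=O(H(r_n))$, \eqref{potter} shows that for $z_0\le z\le\tau_n$ and large $n$,
\begin{equation*}
K\lambda_nz^2\le CK(\tau_n/r_n)^{2-\alpha'}H(z)\le H(z)/4.
\end{equation*}
Now $\dP(H(|V_1|)>x)\le e^{-x}$ and $V_1$ has moments of all orders, so $V_1^2e^{H(|V_1|)/4}$ is integrable. The second part of \eqref{trunc} follows by dominated convergence.

Let $\chi(\pm z)=-\log\dP(\pm V_1\ge z)$ for $z>0$, and $\chi(0)=0$. Note that $\chi(z)\ge H(|z|)$. Define
\begin{equation*}
\Omega_n(K)=\Big\{\sum_{k=1}^n\chi(W_k)\le KH(r_n)\Big\}.
\end{equation*}

\begin{lem}\label{Lbig}
Assume {\rm(W.1)}. For every $K>0$,
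\begin{equation}\label{Omega}
\limsup_{n\to\infty}\frac1{H(r_n)}\log\dP\big(\Omega_n(K)^c\big)\le-K,
\end{equation}
and there is $C_K$ such that $\sum_j|u_j^n|^{\alpha'}\le C_K$ and $\|u^n\|_2\le C_K$ on $\Omega_n(K)$ for large $n$. If $f:\cU\to\dR^d$ is Lipschitz on $\|\cdot\|_2$-bounded sets, then $(f(u^n))$ obeys an LDP with speed $H(r_n)$ and good rate function $\cJ_f$.
\end{lem}
\begin{proof}
Let $\pi_n=\dP(|V_1|>\tau_n)$ and $0<a<1$. Integrating the bound $\dP(\chi(W_1)>x)\le2\min(\pi_n,e^{-x})$ over $x>0$ gives $\dE[e^{a\chi(W_1)}]\le1+2\pi_n^{1-a}/(1-a)$. Since $n\pi_n^{1-a}\to0$, Markov's inequality proves \eqref{Omega} upon letting $a\uparrow1$. On $\Omega_n(K)$, \eqref{potter} gives $\sum_j\min(|u_j^n|^{\alpha/2},|u_j^n|^{\alpha'})\le2K$. This bounds $\max_j|u_j^n|$, then $\sum_j|u_j^n|^{\alpha'}$, and then $\|u^n\|_2$.

The function $\cJ_f$ is lower semicontinuous by construction. Its level sets are bounded because $\|u\|_2^\alpha\le\cE(u)$. Hence it is a good rate function.

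For the upper bound, let $F$ be closed and $0<K<K'<\inf_F\cJ_f$. The compact set $\{\cJ_f\le K'\}$ lies at a positive distance $\delta$ from $F$. Let $u^{n,\epsilon}$ be obtained from $u^n$ by replacing with $0$ the coordinates of modulus less than $\epsilon$. On $\Omega_n(K)$ we have $\|u^n-u^{n,\epsilon}\|_2^2\le C_K\epsilon^{2-\alpha'}$, so we can fix $\epsilon$ such that $\|f(u^n)-f(u^{n,\epsilon})\|<\delta$. By the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}, $\chi(\pm r_nz)/H(r_n)\to c_\pm z^\alpha$ uniformly in $\epsilon\le z\le C_K$. Hence $\cE(u^{n,\epsilon})\le K'$ on $\Omega_n(K)$ for large $n$. (If $c_\pm=\infty$, then $u^{n,\epsilon}$ has no coordinate of that sign.) It follows that $\cJ_f(f(u^{n,\epsilon}))\le K'$, and so $f(u^n)\notin F$ on $\Omega_n(K)$. We conclude with \eqref{Omega}.

For the lower bound, let $O$ be open. Since $\inf_O\cJ_f\ge\inf\{\cE(u):f(u)\in O\}$, it is enough to consider $u\in\cU$ with $f(u)\in O$ and $\cE(u)<\infty$. For small $\delta$, we have $f(u^n)\in O$ as soon as $u_j^n/u_j\in[1,1+\delta)$ on the support of $u$ and $u_j^n=0$ elsewhere. For large $n$, this event has probability at least
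\begin{equation*}
(1-\pi_n)^n\prod_{u_j\ne0}\Big(e^{-\chi(r_nu_j)}-e^{-\chi((1+\delta)r_nu_j)}\Big)=e^{-(\cE(u)+o(1))H(r_n)}.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{Lsplit}
Under {\rm(W.1)} and {\rm(W.2)}, for $i=0,1$,
\begin{gather*}
\frac{L_n}n\supereq1+\frac{r_n^2}nL(u^n),\qquad\frac{X_{n-i}}{r_n}\supereq\xi_i(u^n),\\
\frac1{r_n^2}\begin{pmatrix}M_n\\N_n\end{pmatrix}\supereq Z_n+\begin{pmatrix}M(u^n)\\N(u^n)\end{pmatrix},
\end{gather*}
and all these sequences are exponentially tight with speed $v_n$.
\end{lem}
\begin{proof}
Since $v_n=O(H(r_n))$, \eqref{Omega} allows us to work on $\Omega_n(K)$ with $K$ fixed but arbitrary. Let $Y^\circ=V-W$. Then $|Y_k^\circ|\le|Y_k|\le\tau_n$ and $|Y_k-Y_k^\circ|\le|W_k|$. For $f\in\{L,M,N\}$, the associated symmetric bilinear form satisfies $|\mathcal B(y,y')|\le C\|y\|_\infty\|y'\|_1$, and
\begin{equation*}
f[V]-f[Y]-f[W]=2\mathcal B(Y^\circ,W)-\mathcal B(Y+Y^\circ,Y-Y^\circ).
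\end{equation*}
Each nonzero $|W_k|$ exceeds $\tau_n$, and $\alpha'>1$. The modulus of the right-hand side is thus at most
\begin{equation*}
C\tau_n\sum_k|W_k|\le Cr_n^2\Big(\frac{\tau_n}{r_n}\Big)^{2-\alpha'}\sum_j|u_j^n|^{\alpha'}=o(r_n^2).
\end{equation*}
In addition, $|\xi_i[V]-\xi_i[W]|\le C\sum\gamma^{n-k}|Y_k|$ and $\sum\gamma^k|V_k|\le\sum\gamma^k|Y_k|+Cr_n\|u^n\|_2$. The equivalences now follow from \eqref{init}, \eqref{small} and (W.2). Exponential tightness follows from Lemmas \ref{Lsmall} and \ref{Lbig}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.} Here $r_n^2=o(n)$. By Lemma \ref{Lsplit}, $L_n/n\superexp1$ and $\Xi_n/r_n^2$ is exponentially tight. Hence $\Xi_n/L_n$ and $\Xi_n^2/(L_nr_n^2)$ tend to $0$ superexponentially fast. Continuous maps preserve the exponential equivalence of exponentially tight sequences. As $\sqrt n/b_n=n/r_n^2$, Lemmas \ref{Llin} and \ref{Lsplit} give
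\begin{equation}\label{main}
\frac{\sqrt n}{b_n}(T_n-T^*)\supereq\frac{\cQ[\wV]}{r_n^2}\supereq AZ_n+\cQ(u^n).
\end{equation}
By \cite[Theorem 4.2.13]{DZ}, it suffices to prove the LDP for the last expression, whose two terms are independent.

If $\kappa=0$, then $AZ_n\superexp0$ and Lemma \ref{Lbig} applies. If $\kappa>0$, then $(AZ_n)$ obeys the LDP with speed $b_n^2$ and rate function $G$. When $\kappa=\infty$, the bound $\cJ_\cQ(x)\ge c\|x\|^{\alpha/2}$ and Lemma \ref{Lbig} show that $\cQ(u^n)\superexp0$. When $0<\kappa<\infty$, $(\cQ(u^n))$ obeys the LDP with speed $b_n^2$ and good rate function $\kappa\cJ_\cQ$. The pair then obeys the LDP with the sum of the two rate functions \cite[Exercise 4.2.7]{DZ}, and the contraction principle ends the proof. \hfill$\square$

\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

The functions $\cQ_D$ and $\cE$ are positively homogeneous of degrees $2$ and $\alpha$. Hence $\inf\{\cE(u):\cQ_D(u)=x\}=\cJ_D(x)$. This function is lower semicontinuous, so it equals $\cJ_{\cQ_D}$. The LDP follows from the third coordinate of \eqref{main}, as above.

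Let $0<\kappa<\infty$ and $x>0$. The equality $I_D(x)=x^2/(2\sigma_D^2)$ holds if and only if
\begin{equation*}
x\le\frac y2+\kappa\sigma_D^2K_+^{-\alpha/2}y^{\alpha/2-1}\qquad\text{for all }y>0.
\end{equation*}
The right-hand side is minimal when $y^{2-\alpha/2}=(2-\alpha)\kappa\sigma_D^2K_+^{-\alpha/2}$, and its minimum is $x_+$. The case $x<0$ is identical.

Write $\cQ_D(u)=\sum_{i<j}w_{j-i}u_iu_j+q_D(\xi_0(u),\xi_1(u))$. Since $\sum w_h^2=\sigma_D^2>0$, some $w_h$ is nonzero. Take $u_j=1$, $u_{j+h}=\pm1$ and the other coordinates equal to $0$. Then $\cQ_D(u)\to\pm w_h$ as $j\to\infty$. Hence $K_\pm>0$ when $c_+$ and $c_-$ are finite, and Theorem \ref{T2} is proved.

If $\rho=0$, then \eqref{Q} reads
\begin{equation*}
\cQ_D(u)=-u_0^2+\sum_{i<j}w_{j-i}u_iu_j,\qquad w_1=-2\theta^2,\quad w_h=2(1-\theta^2)\theta^{h-1}\ \ (h\ge2).
\end{equation*}
Let $w^*=\max|w_h|=2\max(\theta^2,|\theta|(1-\theta^2))\le2$. For $\alpha\le1$, we get $-\cQ_D(u)\le\|u\|_1^2\le\cE(u)^{2/\alpha}$. Since $\min(c_+,c_-)=1$, equality holds for one of the sequences $(\pm1,0,\dots)$, and so $K_-=1$.

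Now let $\alpha\le2/3$, $c_\pm=1$ and $\cE(u)\le1$. Put $a_i=|u_i|^\alpha$. Then $a_ia_j\le1/4$ for $i\ne j$, and
\begin{equation*}
\sum_{i<j}(a_ia_j)^{3/2}\le\frac12\sum_{i<j}a_ia_j(a_i+a_j)\le\frac12\sum_ia_i^2(1-a_i)\le\frac18.
\end{equation*}
Hence $\sum_{i<j}|u_iu_j|\le4^{-1/\alpha}$ and $K_+\le4^{-1/\alpha}w^*$. This bound is attained by two coordinates of modulus $2^{-1/\alpha}$, at positive indices, with suitable lag and signs. \hfill$\square$

\subsection{Proofs of Theorem \ref{T3} and Theorem \ref{T4}}

For Theorem \ref{T3}, we have $r_n=\sqrt n$ and $\omega=0$, so $Z_n\superexp0$. Identity \eqref{SPQ} is algebraic, and it also holds for the trajectory $(\xi_i(u))$ generated by any $u\in\cU$. Together with Lemma \ref{Lsplit}, it shows that $(S_n/n,P_n/n,Q_n/n,X_n/\sqrt n,X_{n-1}/\sqrt n,X_0/\sqrt n)$ is exponentially equivalent to $\Upsilon(u^n)$, where
\begin{equation*}
\Upsilon(u)=\Big(\ell+\sum_{i\ge0}\xi_i^2,\ \ell t+\sum_{i\ge0}\xi_i\xi_{i+1},\ \ell(st-p)+\sum_{i\ge0}\xi_i\xi_{i+2},\ \xi_0,\ \xi_1,\ 0\Big).
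\end{equation*}
By \eqref{rat}, $T_n$ is a fixed rational function of the former vector. The value of this function at $\Upsilon(u)$ is $\Psi(u)$, and its denominators there are those in the definition of $\Psi$, which are all at least $\ell(1-t^2)$. It is therefore Lipschitz on a neighborhood of the compact closure of $\Upsilon(\{\|u\|_2\le C_K\})$. With \eqref{Omega}, this gives $T_n\supereq\Psi(u^n)$. As $\Psi$ is Lipschitz on bounded sets, Lemma \ref{Lbig} proves Theorem \ref{T3}.

For Theorem \ref{T4}, we have $\lambda_n=b_n/\sqrt n$. In the sub-Gaussian case, \eqref{trunc} holds with $\tau_n=\infty$. In the other case we take $\tau_n=r_n$, and the first part of \eqref{trunc} follows from \eqref{CL}. For the second part, let $m$ be a power of $2$ and suppose that $r_m<|z|\le\min(r_{2m},r_n)$. With $m'=\min(2m,n)>m$, the monotonicity assumptions give
\begin{equation*}
\lambda_nz^2\le\lambda_{m'}r_{m'}^2=b_{m'}^2\le2b_m^2,\qquad z^2\le2b_m\sqrt m.
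\end{equation*}
On $\{r_m<|V_1|\le r_{2m}\}$, the integrand in \eqref{trunc} is thus at most $2b_m\sqrt m\,e^{2Kb_m^2}$, whatever $n$. For large $m$, this event has probability at most $m^{-1}e^{-(2K+1)b_m^2}$ by \eqref{CL}. The products are summable over the powers of $2$, so dominated convergence gives \eqref{trunc}.

In both cases, $b_n^{-2}\log\dP(V\ne Y)\to-\infty$. By \eqref{init} and Lemma \ref{Lsmall}, the conclusion of Lemma \ref{Lsplit} holds with $0$ in place of $u^n$. So does \eqref{main}, which proves Theorem \ref{T4}. \hfill$\square$

\subsection{Proofs of Theorem \ref{T5} and Corollary \ref{C2}}

We rely on three classical results.

\begin{thm}\label{Tclass}
\begin{enumerate}[\rm(i)]
\item {\rm(Fuk-Nagaev)} Let $(\eta_i)$ be independent copies of a centered variable with a finite moment of order $m\ge2$. There are $c,C$ such that, for all $k\geq1$ and $z>0$,
\begin{equation*}
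\dP(|\eta_1+\dots+\eta_k|>z)\le Ckz^{-m}+2e^{-cz^2/k}.
\end{equation*}
\item {\rm(Feller)} Let $\mathcal S_n$ have variance $1$ and be a sum of independent centered variables bounded by $\epsilon_n$. If $x_n\ge0$ and $(1+x_n)^3\epsilon_n\to0$, then $\dP(\mathcal S_n>x_n)\sim\bP(x_n)$.
\item Under {\rm(P.1)}, if the weights $a_j\ge0$ decay geometrically, then
\begin{equation*}
\lim_{z\to\infty}\frac{\dP(\sum_ja_j|V_j|>z)}{\dP(|V_1|>z)}=\sum_ja_j^\beta.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
See \cite[Corollary 1.8]{SNagaev}, \cite[Theorem 1]{Feller} and \cite[Lemma 4.24]{Resnick}.
\end{proof}

Since $\beta>4$, we can fix $m$ with $2+\beta/2<m<\beta$. The product $V_1V_2$ has a finite moment of order $m$. For a form $F=\sum_hw_h(F_{h,0}+F_{h,1})$ as in \eqref{out}, evaluated at $V$, we claim that
\begin{equation}\label{FN}
\dP(|F|>z)\le C\nu z^{-m}+Ce^{-cz^2/\nu}.
\end{equation}
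This is trivial if $z^2\le\nu$. Otherwise, note that $|F|>z$ forces $|F_{h,i}|>chz$ for some $h$ and $i$, because $\sum h|w_h|<\infty$. It remains to apply Theorem \ref{Tclass}(i) and to sum over $h$.

From now on, $B=\lceil\log^8n\rceil$. We set $\Theta_k=\sum_{j=k}^{n-1}\gamma^j|V_{n-j}|$ and
\begin{equation*}
E_n=\ba'q\Big(\sum_{j=0}^{B-1}\psi_jV_{n-j},\ \sum_{j=0}^{B-1}\psi_{j-1}V_{n-j}\Big).
\end{equation*}

\begin{lem}\label{Ledge}
Let $y=y_n\to\infty$ with $y=o(n)$, and let $\delta>0$. Both $\dP(E_n>y)$ and $\dP(E_n>y,\ L[V]\le(1+\delta)n)$ are equal to $(C_\ba+o(1))g(y)$.
\end{lem}
\begin{proof}
Fix $k$ and a small $\epsilon>0$. By Theorem \ref{Tclass}(iii), $\dP(\Theta_k>\epsilon\sqrt y)\le C\gamma^{k\beta}\epsilon^{-\beta}g(y)$ for large $n$. The probability that $|V_{n-j}|>\epsilon\sqrt y$ for two indices $j<k$ is $O(g(y)^2)$. Outside these two events, there is an index $j<k$ such that the argument of $q$ is $(\psi_j,\psi_{j-1})V_{n-j}+O(\epsilon\sqrt y)$, with a constant independent of $k$. Then $E_n\le(d_j+C\epsilon\gamma^{2j})V_{n-j}^2+C\epsilon y$. Consequently,
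\begin{equation*}
\limsup_{n\to\infty}\frac{\dP(E_n>y)}{g(y)}\le\sum_{j\ge0}\Big(\frac{\max(d_j+C\epsilon\gamma^{2j},0)}{1-C\epsilon}\Big)^{\beta/2}+C\gamma^{k\beta}\epsilon^{-\beta}.
\end{equation*}
Letting $k\to\infty$ and then $\epsilon\to0$ gives the upper bound.

For $j<k$ with $d_j>0$, let $A_j=\{(1+\epsilon)y<d_jV_{n-j}^2\le y/\epsilon\}$. Conditioning on $A_j$ does not change the law of the other innovations. Hence $(E_n-d_jV_{n-j}^2)/y\to0$ and $L[V]/n\to1$ in conditional probability. Moreover,
\begin{equation*}
\frac{\dP(A_j)}{g(y)}\to d_j^{\beta/2}\big((1+\epsilon)^{-\beta/2}-\epsilon^{\beta/2}\big),
\end{equation*}
and $\dP(A_i\cap A_j)=O(g(y)^2)$ for $i\ne j$. Summing over $j$, then letting $\epsilon\to0$ and $k\to\infty$, we get the lower bound.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T5}.} It is enough to prove the estimate along an arbitrary sequence $x=x_n\in[1,b_n]$, and we may pass to subsequences in order to separate cases. Put $y=x\sqrt n$ and $z=y/\log^3n$, so that $\sqrt n\le y=o(n)$. Call an event \emph{negligible} if its probability is $o(g(y))$. Since $g(y)=y^{-\beta/2+o(1)}$, this is the case if its probability is $O(y^{-\beta/2-\epsilon}\log^kn)$ for some $\epsilon>0$ and some $k$. In particular, the bounds $ny^{-m}\log^kn\le y^{2-m}\log^kn$ and $e^{-c\log^2n}$ are sufficient.

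Let $U=\ba'A(M[V],N[V])'$. It has the form \eqref{U} with $\sum w_h^2=\sigma_\ba^2$, and $\Ui$ is independent of $E_n$. The following events are negligible.
\begin{enumerate}[(a)]
\item $\{\iota(\iota+\sum\gamma^k|V_k|)>z\}$. By (P.2) and H\"older's inequality, this variable has a bounded moment of some order greater than $\beta/2$.
\item $\{|\Uo|>z\}$. This follows from \eqref{FN}, as $z^2/\nu\ge c\log^2n$.
\item $\{|\ba'q(X_n,X_{n-1})-E_n|>z\}$. This variable has expectation $O(\gamma^B)$.
\item $\{L_n<(1-\delta)n\}$ for fixed $\delta>0$. Chernoff's bound for the nonnegative variables $V_2^2,\dots,V_n^2$ gives a probability $O(e^{-cn})$.
\item $\{\Xi_n>k_ny\}$, where $k_n=(n/y)^{1/3}\to\infty$. For $M_n$ and $N_n$, use \eqref{init}, (a), and \eqref{FN} with $\nu=n$, noting that $k_n^2y^2/n\ge n^{1/3}$. For the other terms, use $X_n^2+X_{n-1}^2\le C(\Theta_0^2+\iota^2)$, Theorem \ref{Tclass}(iii) and $g(k_ny)=o(g(y))$.
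\end{enumerate}
Let $\mathcal A_n=\{\sqrt n\,\ba'(T_n-T^*)>x\}$. Outside a negligible event, Lemma \ref{Llin} applies, $|L_n-L[V]|\le Cz$, and $\mathcal A_n$ occurs if and only if
\begin{equation}\label{event}
\Ui+E_n+\Delta_n>yL_n/n,\qquad\text{where }|\Delta_n|\le C\big(z+y(y/n)^{1/3}\big).
\end{equation}
In what follows, $\delta>0$ is small and fixed.

\medskip
\emph{First case: $x>\log n$.} Then $\bP(x/\sigma_\ba)=o(g(y))$. The event $\{|\Ui|>\delta y/2\}$ is negligible, by (b) and \eqref{FN} applied to $U$. Since $\Delta_n=o(y)$, \eqref{event} shows that, up to negligible events,
\begin{equation*}
\{E_n>(1+3\delta)y,\ L[V]\le(1+\delta)n\}\subset\mathcal A_n\subset\{E_n>(1-2\delta)y\}.
\end{equation*}
Lemma \ref{Ledge} and the regular variation of $g$ give the result as $\delta\to0$.

\medskip
\emph{Second case: $x\le\log n$.} A probability $O(n^{1-m/2}\log^kn)$ is now $o(g(y))$. Theorem \ref{Tclass}(i), applied to $V_k^2-1$ with the order $m/2$, shows that $\{|L[V]/n-1|>\log^{-3}n\}$ is negligible. By \eqref{event}, up to negligible events,
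\begin{equation}\label{sand}
\{\Ui+E_n>y+Cz\}\subset\mathcal A_n\subset\{\Ui+E_n>y-Cz\}.
\end{equation}
We claim that, for any sequence $y'\in[0,2y]$,
\begin{equation}\label{cramer}
\dP(\Ui>y')=(1+o(1))\,\bP\Big(\frac{y'}{\sigma_\ba\sqrt n}\Big)+o(g(y)).
\end{equation}
The blocks $\zeta_i$ are independent and centered, with $\dE[\zeta_i^2]=B\sigma_\ba^2+O(1)$ and $\dE|\zeta_i|^m\le CB^m$. Truncate them at $a_n=\sqrt n/\log^4n$. This modifies $\Ui$ with probability at most $CnB^ma_n^{-m}=o(g(y))$. As $m>4$, the truncated sum has mean $O(nB^ma_n^{1-m})=o(1)$ and variance $n\sigma_\ba^2(1+O(1/B))$. Theorem \ref{Tclass}(ii) applies to its standardized version with $\epsilon_n=O(\log^{-4}n)$. This proves \eqref{cramer}, because $\bP(u+h)\sim\bP(u)$ whenever $u\geq0$ and $(1+u)h\to0$. For the same reason, and since $xz/\sqrt n\le1/\log n$, the Gaussian term in \eqref{cramer} is equivalent to $\bP(x/\sigma_\ba)$ when $y'=y+O(z)$.

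Let $y'=y\pm Cz$. By independence, for large $n$,
\begin{align*}
\dP(\Ui+E_n>y')&\le\dP(\Ui>y'-z)+\dP(E_n>(1-\delta)y)\\
&\qquad+\dP(E_n>z)\,\dP(\Ui>\delta y/2),\\
\dP(\Ui+E_n>y')&\ge\dP(\Ui>y'+z)\,\dP(|E_n|\le z)\\
&\qquad+\dP(E_n>(1+\delta)y)\,\dP(\Ui>-\delta y/2).
\end{align*}
We have $\dP(|E_n|\le z)\to1$. By Lemma \ref{Ledge} and Potter's bounds, $\dP(E_n>z)\le Cg(y)\log^{3\beta}n$. If $x\le(\log n)^{1/3}$, then $\bP(x/\sigma_\ba)=n^{-o(1)}$ dominates $g(y)\log^{3\beta}n$, and both bounds are equivalent to $\bP(x/\sigma_\ba)$. If $x>(\log n)^{1/3}$, then $\dP(\Ui>\delta y/2)$ decays faster than any power of $\log n$ by \eqref{cramer}, and $\dP(\Ui>-\delta y/2)\to1$ by Chebyshev's inequality. The two bounds are then
\begin{equation*}
(1+o(1))\,\bP(x/\sigma_\ba)+\big(C_\ba(1\mp\delta)^{-\beta/2}+o(1)\big)g(y).
\end{equation*}
In view of \eqref{sand}, letting $\delta\to0$ completes the proof. \hfill$\square$

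\medskip
\noindent{\bf Proof of Corollary \ref{C2}.} We apply Theorem \ref{T5} with $\ba=(0,0,\pm1)'$. If $\rho^*\ne1/2$, then $q_D(\psi_0,\psi_{-1})=-(1-2\rho^*)(1-p^2)\ne0$. If $\rho^*=1/2$, then $ps\ne0$ and $q_D(\psi_1,\psi_0)=2ps(1-p)^2(1-t^2)\ne0$. Hence $C_D>0$. Finally, if $\rho=0$, then $\sigma_D^2=4\theta^2$, and $q_D(\psi_j,\psi_{j-1})$ equals $-1$ for $j=0$ and $0$ for $j\ge1$. \hfill$\square$

\end{document}
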